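# The Price of Order Cone Constraints in Distributionally Robust Optimization: Every Partial Order, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven distributionally robust optimization (DRO) when the support of the uncertainty is split into $m$ cells and a partial order among the cell probabilities is known. Imposing this order on the ambiguity set is meant to tighten the certificate, that is, the upper confidence bound on the expected cost. We determine how tight the certificate can be. The setting is that of $N$ independent observations, a fixed confidence level, and losses that are bounded and constant on the cells. For every partial order, and up to powers of $\log(mN)$, we characterize the least worst-case expected overestimate achievable by ambiguity sets that respect the order. One combinatorial formula covers sets that do not depend on the loss. A second covers sets that are tuned to the loss around a common point. Both are attained by a total variation ball with a smoothed center, intersected with the order cone. It follows that, if the order has a greatest cell, certifying one loss at a time with a loss-independent set inside the cone costs as much, up to logarithms, as covering the true distribution. Without order constraints the overestimate is of order $N^{-1/2}$ for every $m$. With correct constraints on sufficiently many cells it is, up to logarithms and even after tuning, $N^{-1/3}$ for a ranking, $N^{-1/(d+2)}$ for monotonicity on a $d$-dimensional grid, and constant for disjoint pairwise comparisons.

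## 1 Introduction

In *distributionally robust optimization* (DRO), a decision is evaluated by its largest expected cost over an *ambiguity set* of distributions built from data. This value serves as a *certificate*. It should exceed the true expected cost with high probability, and by as little as possible. The literature pursues these two goals in three main ways:

1. *Coverage-based approach:* The ambiguity set is a confidence set for the true distribution [5, 27]. The certificate is then valid for all losses at once, but the size of the set suffers from the curse of dimensionality.
2. *Small-radius approach:* Coverage is abandoned, and the certificate is only required to be valid for the loss at hand. Divergence and Wasserstein balls then give an error of order $N^{-1/2}$, although they may almost never contain the truth [10, 13, 17, 24].
3. *Structure-based approach:* Distributions that contradict prior knowledge, such as unimodality or monotonicity, are deleted from the set [15, 18, 28].

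Our starting point is the model of Esteban-Pérez and Morales [15], which belongs to the third group. They partition the support and confine the cell probabilities to an *order cone*. Their guarantee is proved by coverage. They then point out that coverage is not necessary, calibrate their radii by the reliability of the certificate, and argue that the cone should give tighter certificates at equal reliability. This amounts to combining the second and third approaches. We ask what such a combination can achieve, whatever the shape and center of the ambiguity set.

Throughout, losses are bounded and constant on the cells, the confidence level is fixed, and the *excess* of a certificate is its expected overestimate in the worst case over losses and distributions in the cone. Our contributions are the following.

1. For every partial order and every sample size, we find, up to logarithmic factors, the least excess of a reliable ambiguity set that lies in the cone and does not depend on the loss (Theorem 2).
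2. We deduce that the small-radius approach gains at most a logarithmic factor for such sets when the order has a greatest cell. Their least excess is, up to logarithms, the radius of a total variation confidence set (Corollary 1).
3. We solve the same problem for sets that may be tuned to the loss in any way, provided that they keep a loss-independent point in common (Theorem 3). This includes choosing the radius by bootstrapping or cross-validation. The answer differs from the previous one by a matching condition.
4. Both optima are attained, up to logarithms, by the cell-probability set of [15] with a different nominal vector. The weights that define this vector solve one second-order cone program (Theorem 1).
5. We evaluate the formulas for the standard cones. We also show that, in the Cournot problem of [15], a correct ranking imposed on the ambiguity set can make the regret polynomially larger than that of the sample average approximation (Section 4).

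Several earlier results are related. Van Parys et al. [31] and Sutter et al. [30] prove that suitable DRO models are optimal in a large deviations regime. There the model is fixed as $N$ grows, so the effect of the number of cells is not seen. Batlle et al. [4] disprove the Burrus conjecture by showing that the usual small radius fails for least-squares sets under inequality constraints. That result concerns one family of sets, whereas our lower bounds allow any shape. Hoeffding [21] shows that unbiasedness and range preservation are often incompatible. Bickel and Ritov [7] show that a rate-optimal nonparametric estimator cannot in general be plugged into all bounded linear functionals at rate $N^{-1/2}$. We assume no accuracy in any norm, and the obstruction comes from the cone alone. Estimation rates for monotone distributions have been studied on chains [8, 9], grids [6] and the Boolean cube [29], and antichain lower bounds for isotonic regression appear in [19]. To our knowledge, the least excess under order constraints has not been characterized before.

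Section 2 sets up the model and constructs the nominal vector. Section 3 proves the two characterizations. Section 4 works out examples, and Section 5 concludes.

**Notation.** We write $e_i$ for the unit vectors, $\mathbf 1_A$ for the indicator vector of a set $A$, $\mathbf 1$ for the all-ones vector and $\Delta$ for the probability simplex in $\mathbb R^m$. A hat marks an object that depends on the sample. Distances to sets are in $\ell_1$. We fix $\beta\in(0,1/2]$, assume $m\ge2$, and put
$$L=\log_2(4mN),\qquad \psi(x)=\min\{x,\sqrt{x/N}\}.$$
The positive constants $c,C$ may change from line to line and depend only on $\beta$, unless stated otherwise. The *dyadic classes* are the $O(L)$ intervals $(\theta,2\theta]$, with $N\theta$ an integer power of two, that meet $((mN)^{-2},1]$. All procedures are assumed measurable.

## 2 Data-driven model with order cone constraints

### 2.1 Formulation of the problem

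Let $\preceq$ be a partial order on the set of cells $\mathcal I=\{1,\dots,m\}$, and define
$$\mathcal C=\{p\in\mathbb R^m_+:\ p_i\le p_j\text{ whenever } i\preceq j\},\qquad \Theta=\mathcal C\cap\Delta .$$
We observe $N$ independent cell labels drawn from an unknown $p\in\Theta$, with empirical frequencies $\widehat p$. The order information is therefore always correct. A *loss* is a vector $f\in[-1,1]^m$.

A *scheme* assigns to each loss and each sample, possibly with independent randomization, a nonempty compact set $\widehat{\mathcal A}_f\subseteq\Theta$. Its certificate is
$$\widehat J(f)=\max_{q\in\widehat{\mathcal A}_f}\langle f,q\rangle .$$
The scheme is *reliable* if
$$\mathbb P_p\big[\widehat J(f)\ge\langle f,p\rangle\big]\ge1-\beta\qquad\text{for each loss } f\text{ and each }p\in\Theta, \tag{1}$$
and its *excess* is
$$\gamma=\sup_{p\in\Theta}\ \sup_{f\in[-1,1]^m}\ \mathbb E_p\big(\widehat J(f)-\langle f,p\rangle\big)_+ .$$
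In both definitions the loss is chosen before the sample is drawn.

A scheme is *fixed* if $\widehat{\mathcal A}_f$ does not depend on $f$. It is *tuned* if some estimator $\widehat q$, not depending on $f$, belongs to every $\widehat{\mathcal A}_f$. We denote by $\Gamma^{\rm fix}$ and $\Gamma^{\rm tun}$ the infimum of the excess over the reliable schemes of each kind. Then $\Gamma^{\rm tun}\le\Gamma^{\rm fix}$.

**Remarks.** For a loss that is constant on the cells, the model of [15] maximizes $\langle f,q\rangle$ over those $q\in\Theta$ whose dissimilarity to a nominal vector is at most $\rho$. The transport budget plays no role. If $\rho$ is chosen without reference to the loss, the scheme is fixed. Under any other feasible choice of $\rho$ it is tuned, since all the sets contain a minimizer of the dissimilarity over $\Theta$.

Condition (1) is the usual finite sample guarantee for a problem with a single feasible decision. Our lower bounds therefore apply to any scheme that offers this guarantee for all decision problems. They remain valid if positions inside the cells are observed: once the conditional distributions are fixed, these positions are only a source of randomization.

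We first record what happens without the cone. The argument for part (a) is due to Anderson [2].

**Lemma 1.** *Let $\varepsilon_N=\sqrt{\ln(4/\beta)/(2N)}$.*

*(a) For every $g\in\mathbb R^m$ and $p\in\Delta$, with probability at least $1-\beta/2$ there is $p'\in\Delta$ such that $\|p'-\widehat p\|_1\le2\varepsilon_N$ and $\langle g,p'\rangle\ge\langle g,p\rangle$.*

*(b) Every reliable scheme has $\gamma\ge1/(40\sqrt N)$.*

*Proof.* (a) Relabel the cells so that $g_1\le\dots\le g_m$. Let $F$ and $\widehat F$ be the true and empirical distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P[\|\widehat F-F\|_\infty>t]\le2e^{-2Nt^2}$ [26], gives $\widehat F\le F+\varepsilon_N$ with the stated probability. Let $p'$ have distribution function $(\widehat F-\varepsilon_N)_+$ on $\{1,\dots,m-1\}$. Then $p'$ stochastically dominates $p$, and it arises from $\widehat p$ by moving mass at most $\varepsilon_N$.

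(b) Let $j$ be a maximal cell and $t=1/(4\sqrt N)$. Put $p=(e_j+\mathbf 1/m)/2$ and $p'=p+t(e_j-\mathbf 1/m)$. Both lie in $\Theta$, and $|p'-p|\le2tp$ componentwise. The two sample laws thus have $\chi^2$-divergence at most $e^{1/4}-1$, and total variation distance below $3/10$. By (1) under $p'$, the event $\widehat J(e_j)\ge p'_j$ has probability at least $1/5$ under $p$. Finally, $p'_j-p_j\ge t/2$. ∎

By part (a), the ball $\{q\in\Delta:\|q-\widehat p\|_1\le2\varepsilon_N\}$, which ignores the order, satisfies (1). Its excess is at most $2\varepsilon_N+N^{-1/2}$, whatever $m$ is.

### 2.2 Order cones and staircases

Connectivity and matchings refer to the *comparability graph*, in which two distinct cells are adjacent if they are comparable. A subset $E$ of $T\subseteq\mathcal I$ is an *upper set of $T$* if $i\in E$, $j\in T$ and $i\preceq j$ imply $j\in E$. Lower sets are defined symmetrically, and $T=\mathcal I$ when it is not mentioned. The *width* of a set is the size of its largest antichain. We repeatedly use Kőnig's theorem: in a bipartite graph, a largest matching and a smallest vertex cover have the same size.

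A *staircase* with $s$ steps on $U\ne\emptyset$ is a sequence of upper sets
$$\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_s=U.$$
Its *steps* are the sets $U_t\setminus U_{t-1}$, which may be empty. Its *plateaus* are the connected components of the steps. A cell is *unresolved* if it lies in a plateau $K$ with
$$N|K|\le s^2|U| .$$
To interpret this, consider a distribution on $U$ whose cell probabilities are of order $1/|U|$ and drop by $1/(s|U|)$ from one step to the next. The inequality says that $N$ observations cannot locate the height of $K$ much more precisely than one drop.

Now consider the ratio
$$\frac{|S|}{s|U|}, \tag{2}$$
where $S$ is a set of unresolved cells of a staircase with $s$ steps on $U$. We maximize it over all staircases and all such $S$, under one of three conditions:

- $\Psi^{\rm fix}$ is the maximum when every cell of $S$ is comparable with some other cell of $U$.
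- $\Psi^{\rm tun}$ is the maximum when $S$ is covered by a matching inside $U$.
- $\Psi(V)$, for $V\subseteq\mathcal I$, is the maximum when $S\subseteq V$.

These numbers depend only on the order and on $N$.

**Lemma 2.** *(a) Let $H$ be an order-convex subset of a step $T$, meaning that $i\preceq k\preceq j$ and $i,j\in H$ imply $k\in H$. Then $T$ can be replaced by three consecutive steps, the middle one being $H$.*

*(b) Let $A$ be an antichain in an upper set $U$ with $|U|\le1/\theta$. If every cell of $A$ is comparable with another cell of $U$, then $|A|\psi(\theta)\le3\Psi^{\rm fix}$. If $A$ is covered by a matching inside $U$, then $|A|\psi(\theta)\le3\Psi^{\rm tun}$.*

*Proof.* (a) Let $T'$ be the smallest upper set of $T$ containing $H$. By convexity, $T'\setminus H$ is also an upper set of $T$. Use the steps $T'\setminus H$, $H$ and $T\setminus T'$.

(b) Apply (a) with $T=U$ and $H=A$. Add empty steps until $s=\max\{3,\lceil\sqrt{N/|U|}\rceil\}$. Each cell of $A$ is then an unresolved plateau, and $1/(s|U|)\ge\psi(1/|U|)/3\ge\psi(\theta)/3$. ∎

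### 2.3 A tractable nominal vector

We smooth the frequencies on a set $V\subseteq\mathcal I$, to be chosen later, and leave the others unchanged. The dual cone $\mathcal C^*$ is generated by the vectors $e_i$ and by the vectors $e_j-e_i$ with $i\prec j$. In the spirit of affine minimax estimation [12, 22], consider the program
$$
\begin{aligned}
(\mathrm P_V)\qquad R(V)=\inf\ \ & R\\
\text{s.t.}\ \ & \Big(R-\sum_{i\in V}t_i\Big)\mathbf 1-\sum_{i\in V}\Big(b^i+\frac{(w^i)^2}{4Nt_i}\Big)\in\mathcal C^*,\\
& b^i\pm(w^i-e_i)\in\mathcal C^*,\quad t_i>0,\quad b^i,w^i\in\mathbb R^m\qquad(i\in V),
\end{aligned}
$$
where squares are componentwise. Since $\mathcal C^*\supseteq\mathbb R^m_+$, this is a second-order cone program of size polynomial in $m$. It does not involve the data.

Take a feasible solution with $R\le R(V)+N^{-1/2}$, and define
$$\widehat y_i=\langle w^i,\widehat p\rangle\quad(i\in V),\qquad \widehat y_i=\widehat p_i\quad(i\notin V).$$
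With $\widehat d=\operatorname{dist}(\widehat y,\Theta)$, our ambiguity sets are the nonempty polytopes
$$\widehat{\mathcal A}(\rho)=\big\{q\in\Theta:\ \|q-\widehat y\|_1\le\max\{\rho,\widehat d\,\}\big\}. \tag{3}$$

**Theorem 1 (Accuracy of the smoothed cells).** *For every partial order, every $V\subseteq\mathcal I$ and every $p\in\Theta$,*
$$\mathbb E_p\sum_{i\in V}|\widehat y_i-p_i|\ \le\ R(V)+N^{-1/2}\ \le\ C\big(L^3\Psi(V)+N^{-1/2}\big).$$

*Proof.* The absolute bias of $\widehat y_i$ is at most $\langle b^i,p\rangle$. Its standard deviation is at most
$$\big(\langle (w^i)^2,p\rangle/N\big)^{1/2}\le t_i+\langle (w^i)^2,p\rangle/(4Nt_i).$$
The first constraint of $(\mathrm P_V)$ says that the sum of these bounds over $V$ is at most $R$ for all $p\in\Theta$. This proves the first inequality.

That sum is convex in $(w,b,t)$ and affine in $p$, and $\Theta$ is compact. Sion's minimax theorem gives $R(V)=\max_{q\in\Theta}\sum_{i\in V}R_i(q)$, where
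$$R_i(q)=\inf\Big\{\langle b,q\rangle+\big(\langle w^2,q\rangle/N\big)^{1/2}:\ b\pm(w-e_i)\in\mathcal C^*\Big\}.$$
Fix $q$. The choice $w=0$, $b=e_i$ shows that $R_i(q)\le q_i$. Cells with $q_i\le(mN)^{-2}$ or $R_i(q)\le q_i/\sqrt N$ therefore contribute at most $2N^{-1/2}$. The other cells lie in $O(L^2)$ sets of the form
$$S=\{i\in V:\ \theta<q_i\le2\theta,\ \ r\theta<R_i(q)\le2r\theta\},$$
where $r\le1$ is a power of two. It suffices to show that each nonempty such set contributes at most $CL\Psi(V)$.

*Step 1: balls are small.* Put $h=\lfloor\log_2m\rfloor+1$ and $s=2h/r$. The sets $U_t=\{i:q_i>\theta(2-t/s)\}$, $1\le t\le s$, form a staircase on $U=\{i:q_i>\theta\}$, and $\theta|U|\le1$. Let $\mathcal G$ be the graph on $\{i:\theta<q_i\le2\theta\}$ that joins comparable cells of the same step. Write $B(i,a)$ for its ball of radius $a$ around $i$.

For $i\in S$, let $B=B(i,h)$ and $w=\mathbf 1_B/|B|$. For each $k\in B$, choose a path of at most $h$ edges from $i$ to $k$, and add up $e_v-e_u$ over its edges $u\prec v$. Let $b$ be the average of these sums over $k\in B$. Then $b\pm(w-e_i)\in\mathcal C^*$ and $\langle b,q\rangle\le h\theta/s=r\theta/2$. Hence
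$$r\theta<R_i(q)\le r\theta/2+\sqrt{2\theta/(N|B|)},$$
which gives
$$N|B(i,h)|\le\frac{8}{r^2\theta}\le\frac{2s^2}{\theta}. \tag{4}$$

*Step 2: separating the balls.* We use the ball-growing method of [3]. Start with $S'=S$. While $S'\neq\emptyset$, pick $i\in S'$ and the least $a\ge0$ such that
$$|B(i,a+1)\cap S'|\le2|B(i,a)\cap S'|.$$
Necessarily $a+1\le h$. Declare $B(i,a)\cap S'$ a cluster, and delete $B(i,a+1)$ from $S'$. The clusters contain at least half of $S$. Each lies in one step, and no edge of $\mathcal G$ joins two of them.

The *hull* of a cluster consists of all cells $k$ with $u\preceq k\preceq v$ for some members $u,v$ of the cluster. It lies in the same step and inside $B(i,a+1)$. Two hulls in one step are disjoint and mutually incomparable, since otherwise members of the two clusters would be comparable. The union of the hulls in a step is therefore order-convex. By Lemma 2(a), we obtain a staircase with $3s$ steps in which the plateau of each clustered cell is contained in its hull.

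*Step 3: conclusion.* Add empty steps until there are $s'=\lceil3s/\sqrt{\theta|U|}\rceil$ of them. By (4), all clustered cells are unresolved. Moreover, $s'|U|\le4s\sqrt{|U|/\theta}\le4s/\theta$. Thus $\Psi(V)\ge\theta|S|/(8s)$, and
$$\sum_{i\in S}R_i(q)\le2r\theta|S|\le16rs\,\Psi(V)=32h\,\Psi(V).\qquad∎$$

The unsmoothed part of $\langle f,\widehat y-p\rangle$ is centered and has variance at most $1/N$. Consequently, for every loss $f$ and every deterministic $\rho\ge0$,
$$\mathbb E_p\Big(\max_{q\in\widehat{\mathcal A}(\rho)}\langle f,q-p\rangle\Big)_+\le R(V)+2N^{-1/2}+\rho+\mathbb E_p\widehat d. \tag{5}$$

## 3 On the price of out-of-sample guarantees

### 3.1 Ties that the sample cannot detect

Both lower bounds use a hypercube of distributions, as in Assouad's method. Each bit decides whether certain order constraints hold with equality.

Fix a staircase with $s$ steps on $U$. We call disjoint nonempty sets $E_1,\dots,E_B$ *movable* if each $E_k$ satisfies $N|E_k|\le s^2|U|$ and is either an upper set of a step (we then put $\sigma_k=1$) or a lower set of a step ($\sigma_k=-1$). Let $\tau=c_0/(sL)$, where $c_0\le1/2$ is a small absolute constant. For $z\in\{0,1\}^B$, define $x^z_i=0$ outside $U$ and
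$$x^z_i=3-\frac ts+\tau\sum_k\sigma_kz_k\mathbf 1_{E_k}(i)\quad\text{for }i\text{ in step }t,\qquad p^z=\frac{x^z}{\langle\mathbf 1,x^z\rangle}.$$
The perturbation respects the order inside each step, and $2\tau\le1/s$. Hence $p^z\in\Theta$. Also $1\le x^z_i\le4$ on $U$.

**Lemma 3.** *Let $z$ be uniform on $\{0,1\}^B$ and, given $z$, draw the sample from $p^z$. On an enlarged probability space there are a $\sigma$-algebra $\mathcal D$ and an event $G\in\mathcal D$ such that:*

*(a) on $G$, the sample and the randomization of the scheme are $\mathcal D$-measurable;*

*(b) the bits are independent given $\mathcal D$, and on $G$ every $\pi_k=\mathbb P[z_k=1\mid\mathcal D]$ lies in $[1/4,3/4]$;*

*(c) $\mathbb P[G\mid z]\ge3/4$ for every $z$.*

*Proof.* Let $\lambda=16N/|U|$. Given $z$, extend the sample to an infinite independent sequence, and let $\nu$ be an independent Poisson variable with mean $\lambda\langle\mathbf 1,x^z\rangle\ge16N$. Let $\mathcal D$ be generated by $\nu$, the first $\nu$ draws and the randomization. Given $z$, the cell counts $Y_i$ of these draws are independent Poisson variables with means $\lambda x_i^z$. The likelihood factorizes over the bits, so they are conditionally independent. Put
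$$G=\{\nu\ge N\}\cap\{1/4\le\pi_k\le3/4\text{ for all }k\}.$$
Then (a) and (b) hold, and Chebyshev's inequality gives $\mathbb P[\nu<N\mid z]\le1/8$.

If $E_k$ lies in step $t$, the posterior log-odds of $z_k$ are
$$\ell_k=Y(E_k)\ln\Big(1+\frac{\sigma_k\tau}{3-t/s}\Big)-\sigma_k\tau\lambda|E_k|,\qquad Y(E_k)=\sum_{i\in E_k}Y_i .$$
The logarithm is at most $\tau$ in absolute value, and $\lambda|E_k|\le16s^2$. The mean of $\ell_k$ given $z$ is, up to sign, a Kullback–Leibler divergence between two Poisson laws. It is therefore at most $\lambda|E_k|\tau^2\le16c_0^2$ in absolute value.

By Bernstein's inequality for Poisson variables and a union bound over $B\le m$ sets, with conditional probability at least $7/8$ every $Y(E_k)$ is within $CsL$ of its mean. In that case $|\ell_k|\le Cc_0+16c_0^2\le\ln3$ for all $k$, provided $c_0$ is small enough. This proves (c). ∎

When bounding a ratio (2) in terms of the excess, we may assume $s\le\sqrt N$. Otherwise the ratio is at most $N^{-1/2}$ and Lemma 1(b) applies. We then add empty steps so that $s=2^n$. This loses a factor of at most two, keeps unresolved cells unresolved, and ensures $n+2\le L$.

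For $0\le a\le n$, the *$a$-steps* are the sets $U_{t2^a}\setminus U_{(t-1)2^a}$. They form a coarser staircase, which we also pad with empty steps to length $s$. For $a\ge1$, each $a$-step consists of an upper and a lower $(a-1)$-step, called its *halves*.

### 3.2 Ambiguity sets that do not depend on the loss

**Theorem 2 (Least excess of fixed schemes).** *For every partial order on $m\ge2$ cells and every $N\ge1$,*
$$c\Big(N^{-1/2}+\frac{\Psi^{\rm fix}}{L^2}\Big)\ \le\ \Gamma^{\rm fix}\ \le\ C\big(N^{-1/2}+L^3\Psi^{\rm fix}\big).$$
*The upper bound is achieved by the set (3), with $V$ the set of non-maximal cells and a deterministic radius.*

*Proof.* Let $\widehat{\mathcal A}$ be a reliable fixed scheme with excess $\gamma$.

*Step 1: reliability forces the set to reproduce hidden ties.* Suppose we are given movable sets $E_k$ and further sets $F_k$ such that:

- all the $E_k$ and $F_k$ are pairwise disjoint, and $|F_k|=|E_k|$;
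- $E_k\cup F_k$ lies in a connected subset $D_k$ of a step, and $D_k$ meets no $E_l$ with $l\ne k$.

We claim that
$$\gamma\ge\frac{c}{L}\cdot\frac{\sum_k|E_k|}{s|U|}. \tag{6}$$

We work in the setting of Lemma 3. Put $g_k=\sigma_k(\mathbf 1_{E_k}-\mathbf 1_{F_k})$, so that
$$\langle g_k,p^z\rangle=\frac{z_k\tau|E_k|}{\langle\mathbf 1,x^z\rangle}.$$
Let $Z=\sum_k\langle g_k,p^z\rangle$. Then $\mathbb EZ\ge\tau\sum_k|E_k|/(8|U|)$.

Consider the loss $-m^{-1}\sum(e_j-e_i)$, where the sum runs over all pairs $i\prec j$ with $p^z_i=p^z_j$. Its expectation is nonpositive on $\Theta$ and zero at $p^z$. By (1), the following event $H$ has probability at least $1/2$ given $z$: some $q\in\widehat{\mathcal A}$ satisfies $q_i=q_j$ for all these pairs. If $z_k=0$, then $p^z$ is constant on the connected set $D_k$, and hence so is $q$. Therefore
$$z_k=0\quad\Longrightarrow\quad\langle g_k,q\rangle=0. \tag{7}$$

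On $G$, put $\zeta_k=(z_k-\pi_k)/(1-\pi_k)$, which equals one when $z_k=1$. Define the convex function
$$\Phi(v)=\max_{q'\in\widehat{\mathcal A}}\Big|\sum_kv_k\langle g_k,q'\rangle\Big|.$$
On $G\cap H$, (7) gives $\sum_kz_k\langle g_k,q\rangle=\sum_k\zeta_k\langle g_k,q\rangle\le\Phi(\zeta)$. For the loss $f^z=-\sum_kz_kg_k$, it follows that
$$Z\le\big(\widehat J(f^z)-\langle f^z,p^z\rangle\big)_++\Phi(\zeta)\qquad\text{on }G\cap H. \tag{8}$$

Conditionally on $\mathcal D$, and on $G$, the function $\Phi$ is fixed and the $\zeta_k$ are independent, centered and bounded by $3$. Let $\epsilon_k$ be uniform signs, independent of everything else. By convexity, replacing the $\zeta_k$ one at a time by $3\epsilon_k$ can only increase the conditional expectation of $\Phi$. Thus $\mathbb E[\mathbf 1_G\Phi(\zeta)]\le3\,\mathbb E\Phi(\epsilon)$.

The vector $f_\epsilon=\sum_k\epsilon_kg_k$ is a loss independent of $z$ and of the sample, and $\Phi(\epsilon)=\max\{\widehat J(f_\epsilon),\widehat J(-f_\epsilon)\}$. Hence
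$$\mathbb E\Phi(\epsilon)\le2\gamma+\mathbb E|\langle f_\epsilon,p^z\rangle|\le2\gamma+\frac{\tau}{|U|}\Big(\sum_k|E_k|^2\Big)^{1/2}\le2\gamma+N^{-1/2}.$$
Since $\mathbb P[G\cap H\mid z]\ge1/4$, taking expectations in (8) yields $\mathbb EZ/4\le7\gamma+3N^{-1/2}$. Together with Lemma 1(b), this proves (6).

*Step 2: finding the ties.* Take a staircase and a set $S$ that attain $\Psi^{\rm fix}$, and arrange $s=2^n$ as above. For $i\in S$, let $a(i)$ be the least $a$ such that $i$ is comparable with another cell of its $a$-step. It exists because the only $n$-step is $U$. Some value $a$ is taken on a set $S'\subseteq S$ with $|S'|\ge|S|/L$.

Suppose $a=0$. Every plateau $K$ that meets $S'$ then has at least two cells. List its cells in an order compatible with $\preceq$. Take the lowest $\lfloor|K|/2\rfloor$ cells as $E_k$, the highest $\lfloor|K|/2\rfloor$ as $F_k$, and $D_k=K$. The conditions of Step 1 hold, and $\sum_k|E_k|\ge|S'|/3$.

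Suppose $a\ge1$, and work with the staircase of $a$-steps. Each $i\in S'$ is isolated in its own half and has a neighbor $\phi(i)$ in the other half. Let $S''$ consist of the cells of $S'$ in lower halves, or of those in upper halves, whichever are more numerous. The cells of $S''$ are then all minimal, or all maximal, in their $a$-steps, and $\phi(S'')\cap S''=\emptyset$.

Split each fiber $\{i\in S'':\phi(i)=j\}$ into pairs, pairing a leftover cell with $j$ itself. In each pair, let $E_k$ be a cell of $S''$ and $F_k$ the other cell, and put $D_k=E_k\cup F_k\cup\{j\}$. The sets $E_k$ are movable, because the existence of an unresolved cell implies $N\le s^2|U|$. The conditions of Step 1 hold again, and $\sum_k|E_k|\ge|S'|/4$.

In both cases (6) gives $\gamma\ge c\Psi^{\rm fix}/L^2$. With Lemma 1(b), this is the lower bound.

*Step 3: the upper bound.* Let $V$ be the set of non-maximal cells. An upper set that contains a cell of $V$ also contains a cell above it, so $\Psi(V)\le\Psi^{\rm fix}$.

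Fix $p\in\Theta$. For $j\notin V$, let $v_j=\max_{i\prec j}p_i$, with $v_j=0$ if there is no such $i$. The maximal cells with $v_j\in(\theta,2\theta]$ form an antichain of non-isolated cells in the upper set $\{i:p_i>\theta\}$. Applying Lemma 2(b) to each dyadic class gives
$$\sum_{j\notin V}\psi(v_j)\le CL\Psi^{\rm fix}+1/N. \tag{9}$$

Put $\kappa_j=1-v_j/p_j$ if $j\notin V$ and $p_j>0$, and $\kappa_j=0$ otherwise. For $p'\in\Delta$, define
$$x_i=p_i+\kappa_i(p'_i-p_i).$$
This vector equals $p$ on $V$ and satisfies $x_j\ge v_j$ outside $V$. Hence $x\in\mathcal C$. Let $q(p')=x/\langle\mathbf 1,x\rangle$, or $q(p')=p$ if $x=0$. In either case $q(p')\in\Theta$ and $\|q(p')-x\|_1=|\langle\kappa,p'-p\rangle|$. Therefore
$$\|q(p')-\widehat y\|_1\le D+2\|p'-\widehat p\|_1, \tag{10}$$
where
$$D=\sum_{i\in V}|\widehat y_i-p_i|+\sum_{j\notin V}(1-\kappa_j)|\widehat p_j-p_j|+|\langle\kappa,\widehat p-p\rangle|.$$

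We have $\mathbb E|\widehat p_j-p_j|\le2\psi(p_j)$, and $(1-\kappa_j)\psi(p_j)\le\psi(v_j)$ for $j\notin V$ by concavity of $\psi$. Theorem 1 and (9) give
$$\mathbb ED\le\overline D:=C\big(L^3\Psi^{\rm fix}+N^{-1/2}\big),$$
uniformly in $p$. Choose $\rho=2\overline D/\beta+4\varepsilon_N$.

Given a loss $f$, apply Lemma 1(a) to $g_i=\kappa_i(f_i-\langle f,p\rangle)$. With probability at least $1-\beta$, the vector $p'$ of that lemma exists and $D\le2\overline D/\beta$. Then $q(p')\in\widehat{\mathcal A}(\rho)$ by (10). Moreover,
$$\big\langle f-\langle f,p\rangle\mathbf 1,\ x\big\rangle=\langle g,p'-p\rangle\ge0,$$
so $\langle f,q(p')\rangle\ge\langle f,p\rangle$. The scheme is thus reliable. Taking $p'=\widehat p$ in (10) shows that $\widehat d\le D$, and (5) bounds the excess. ∎

**Corollary 1 (Reliability costs as much as coverage).** *Suppose the order has $k$ maximal cells, and build $\widehat y$ with $V=\mathcal I$. There is a radius*
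$$\rho\le CL^5\big(\Gamma^{\rm fix}+\sqrt{k/N}\big)$$
*such that $\mathbb P_p[\|\widehat y-p\|_1\le\rho]\ge1-\beta$ for all $p\in\Theta$. If the order has a greatest cell, then*
$$c\,\Gamma^{\rm fix}\le R(\mathcal I)+N^{-1/2}\le CL^5\,\Gamma^{\rm fix}.$$

*Proof.* A cell that is isolated in an upper set $U$ is maximal. If any cell is unresolved, then $s\ge\sqrt{N/|U|}$. The isolated cells therefore contribute at most $\min\{k,|U|\}/\sqrt{N|U|}\le\sqrt{k/N}$ to (2). Hence $\Psi(\mathcal I)\le\Psi^{\rm fix}+\sqrt{k/N}$.

Take $\rho=(R(\mathcal I)+N^{-1/2})/\beta$. Coverage follows from Markov's inequality, and the upper bounds follow from Theorems 1 and 2. Finally, $\widehat{\mathcal A}(\rho)$ is reliable and $\widehat d\le\|\widehat y-p\|_1$, so its excess is at most $C\rho$ by (5). ∎

**Remarks.** A confidence set certifies every decision of every problem simultaneously, including decisions chosen after seeing the data. With no order, this requires a radius of order $\min\{1,\sqrt{m/N}\}$, while (1) can be had with excess $CN^{-1/2}$. Corollary 1 says that this gap shrinks to a logarithmic factor for every order with a greatest cell. For such orders, the value of $(\mathrm P_{\mathcal I})$ also computes $\Gamma^{\rm fix}$ up to that factor.

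### 3.3 Ambiguity sets tuned to the loss

**Theorem 3 (Least excess of tuned schemes).** *For every partial order on $m\ge2$ cells and every $N\ge1$,*
$$c\Big(N^{-1/2}+\frac{\Psi^{\rm tun}}{L^3}\Big)\ \le\ \Gamma^{\rm tun}\ \le\ C\big(N^{-1/2}+L^4\Psi^{\rm tun}\big).$$
*The upper bound is achieved by the sets (3), with $V$ obtained from $O(\log m)$ maximal matchings and a radius that depends on the loss and the sample.*

*Proof.* Consider a reliable tuned scheme with excess $\gamma$ and common point $\widehat q$.

*Step 1: hidden ties bias the common point.* Suppose we are given movable sets $E_k$ and a matching $\mathcal M$. Assume that each pair of $\mathcal M$ lies inside a step and has exactly one end in $\bigcup_kE_k$. We claim that
$$\gamma\ge\frac cL\cdot\frac{|\mathcal M|}{s|U|}. \tag{11}$$

Let $\mathcal M_k$ be the set of pairs that meet $E_k$, and let $g_k$ be the sum of $e_j-e_i$ over the pairs $i\prec j$ of $\mathcal M_k$. Then
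$$\langle g_k,p^z\rangle=\frac{z_k\tau|\mathcal M_k|}{\langle\mathbf 1,x^z\rangle},\qquad X_k:=\langle g_k,\widehat q\rangle\ge0.$$
Put $Z=\sum_k\langle g_k,p^z\rangle$. Since $\widehat J(f)\ge\langle f,\widehat q\rangle$, the two losses $\sum_k(1-z_k)g_k$ and $-\sum_kz_kg_k$ give
$$\mathbb E\sum_k(1-z_k)X_k\le\gamma,\qquad \mathbb E\Big(Z-\sum_kz_kX_k\Big)_+\le\gamma.$$
By Lemma 3,
$$\mathbb E[\mathbf 1_Gz_kX_k]=\mathbb E[\mathbf 1_G\pi_kX_k]\le3\,\mathbb E[\mathbf 1_G(1-\pi_k)X_k]\le3\,\mathbb E[(1-z_k)X_k].$$
Hence $\frac34\mathbb EZ\le\mathbb E[\mathbf 1_GZ]\le4\gamma$. As $\mathbb EZ\ge\tau|\mathcal M|/(8|U|)$, this proves (11).

*Step 2: finding the matching.* Take a staircase and a set $S$ that attain $\Psi^{\rm tun}$, and arrange $s=2^n$. The matching that covers $S$ may join distant steps, so it cannot be used directly. Let $\alpha_a$ be the sum, over the $a$-steps $T$, of the width of $S\cap T$. The $n+2$ numbers
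$$|S|-\alpha_0,\quad \alpha_0-\alpha_1,\quad\dots,\quad\alpha_{n-1}-\alpha_n,\quad\alpha_n$$
add up to $|S|$. One of them is at least $|S|/L$.

*Case 1: $|S|-\alpha_0\ge|S|/L$.* For a plateau $K$ that meets $S$, let $\mu(K)$ be the largest size of a matching between a lower set of $K$ and its complement in $K$. We show that $K$ becomes an antichain after deleting at most $L\mu(K)$ cells.

Maintain a set $K'\subseteq K$, divided into mutually incomparable parts, starting with the single part $K$. In each round, split every part into a lower and an upper half along an order compatible with $\preceq$. The union of the lower halves is a lower set of $K'$, and hence the intersection of $K'$ with a lower set of $K$. By Kőnig's theorem, deleting at most $\mu(K)$ cells removes all comparabilities between lower and upper halves. What remains of the halves forms the new parts. After $\lceil\log_2m\rceil\le L$ rounds, every part has at most one cell.

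Summing over the plateaus gives $|S|-\alpha_0\le L\sum_K\mu(K)$. The optimal lower sets are movable, and their matchings together have at least $|S|/L^2$ pairs.

*Case 2: one of the other numbers is at least $|S|/L$.* We first find a level $a$, an antichain $A_T$ in each $a$-step $T$, and at least $|S|/L$ disjoint comparable pairs, each lying in some $T$ and having one end in $A_T$.

If $\alpha_n\ge|S|/L$, take $a=n$, a largest antichain of $S$, and the pairs of the given matching that meet it.

If $\alpha_{a-1}-\alpha_a\ge|S|/L$, let $A_T$ and $A'_T$ be largest antichains of $S$ in the two halves of $T$. By Kőnig's theorem, there is a matching between them of size at least $|A_T|+|A'_T|-\operatorname{width}(S\cap T)$. These numbers add up to $\alpha_{a-1}-\alpha_a$.

Now treat each $T$ separately. Suppose that at least half of its pairs have their lower end in $A_T$. Keep those pairs, and split $T$ into two steps, the first being the smallest upper set of $T$ that contains $A_T$. The kept pairs lie in this new step, and their ends in $A_T$ are minimal in it. Otherwise, proceed symmetrically with upper ends and lower sets. We obtain a staircase with at most $2s$ steps, which we pad to exactly $2s$. Its movable sets are the individual ends in $A_T$ of the kept pairs, of which there are at least $|S|/(2L)$.

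In both cases (11) gives $\gamma\ge c\Psi^{\rm tun}/L^3$. With Lemma 1(b), this is the lower bound.

*Step 3: choosing the cells to smooth.* Start with $\mathcal I_1=\mathcal I$. In round $a$, take a maximal matching in $\mathcal I_a$. Let $V_a$ be its lower ends, $\mathcal I_{a+1}$ its upper ends, and $A_a$ the unmatched cells. Each $A_a$ is an antichain. Since $|\mathcal I_{a+1}|\le|\mathcal I_a|/2$, there are at most $L$ rounds.

Put $V=\bigcup_aV_a$ and $A=\bigcup_aA_a=\mathcal I\setminus V$. For every upper set $U$, the set $V_a\cap U$ is covered by a matching inside $U$. Thus $\Psi(V)\le L\Psi^{\rm tun}$, and Theorem 1 gives
$$R(V)\le C\big(L^4\Psi^{\rm tun}+N^{-1/2}\big). \tag{12}$$

*Step 4: the nominal vector is close to the cone.* Fix $p\in\Theta$, and let $x$ equal $p$ on $V$ and $\widehat p$ on $A$. We use the standard link between distance to monotonicity and matchings of violated pairs [1, 16], in the form
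$$\operatorname{dist}(x,\mathcal C)\le2\max_{\mathcal M}\sum_{(i\prec j)\in\mathcal M}(x_i-x_j)_+ . \tag{13}$$
To verify it, build a matching greedily in decreasing order of the weights $(x_i-x_j)_+$. Let $d_i$ be the weight of the pair containing $i$, or zero if there is none. Then $x_i-x_j\le d_i+d_j$ whenever $i\prec j$. The vector $x'_j=\max_{i\preceq j}(x_i-d_i)_+$ therefore lies in $\mathcal C$ and satisfies $|x'_j-x_j|\le d_j$.

By Bernstein's inequality, with probability at least $1-1/N$,
$$|\widehat p_i-p_i|\le C\big(\sqrt{p_iL/N}+L/N\big)\qquad\text{for all }i.$$
The complementary event contributes at most $2/N$ to $\mathbb E\operatorname{dist}(x,\mathcal C)$. On the good event, every pair $i\prec j$ satisfies
$$(x_i-x_j)_+\le CL\,\psi(p_i)\,\mathbf 1\{i\in A\text{ or }j\in A\}+\frac{CL}N\,\mathbf 1\{i\in A,\ p_i\le1/N,\ \widehat p_i>0\}. \tag{14}$$
Indeed, the left side is at most $(x_i-p_i)_++(p_i-x_j)_+$. The first summand vanishes unless $i\in A$, and is then bounded by the deviation inequality. The second vanishes unless $j\in A$, and never exceeds $p_i$. If $p_i>1/N$, put $u=p_j-p_i\ge0$. Then
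$$p_i-\widehat p_j\le-u+C\sqrt{uL/N}+C\sqrt{p_iL/N}+CL/N\le C'L\psi(p_i).$$

Fix any matching, and consider the first term of (14). Group its pairs by the dyadic class $(\theta,2\theta]$ of $p_i$ and by an antichain $A_a$ that contains one of their ends. Both ends lie in the upper set $\{k:p_k>\theta\}$. By Lemma 2(b), the sum of $\psi(p_i)$ over a group is at most $6\Psi^{\rm tun}$. There are $O(L^2)$ groups, and the pairs with $p_i\le(mN)^{-2}$ contribute at most $C/N$ to (14). The first term thus adds up to at most $C(L^3\Psi^{\rm tun}+1/N)$.

For the second term, the matching in (13) may depend on which cells were observed, so we construct a vertex cover that does not. Fix a set $S=\{i\in A_a:\theta<p_i\le2\theta\}$ with $2\theta\le1/N$. Consider the bipartite graph joining each cell of $S$ to the cells strictly above it. Take a largest matching $\mathcal M_0$ and a vertex cover $S_1\cup T$ of the same size, with $S_1\subseteq S$ and $T\cap S=\emptyset$. Since $\psi(\theta)=\theta$, Lemma 2(b) gives
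$$\theta|S_1|\le\theta|\mathcal M_0|\le3\Psi^{\rm tun}.$$

Every cell of $T$ is matched by $\mathcal M_0$ to a cell of $S\setminus S_1$, and every cell strictly above a cell of $S\setminus S_1$ belongs to $T$. Therefore $T$ and its partners form an upper set of $2|T|$ cells. If $T\neq\emptyset$, Lemma 2(b) applied to the partners gives $|T|\,\psi(1/(2|T|))\le3\Psi^{\rm tun}$. In all cases,
$$\min\{1,|T|/N\}\le6\Psi^{\rm tun}.$$

In any matching, the number of pairs whose lower end is an observed cell of $S$ is at most $\min\{N,|T|\}$ plus the number of observed cells of $S_1$. This bound does not depend on the matching. Its expectation is at most $6N\Psi^{\rm tun}+2N\theta|S_1|\le12N\Psi^{\rm tun}$. There are $O(L^2)$ sets $S$, and the expected number of observed cells with $p_i\le(mN)^{-2}$ is at most $1/(mN)$. Combining these estimates with (13) and (14),
$$\mathbb E\operatorname{dist}(x,\mathcal C)\le C\big(L^3\Psi^{\rm tun}+1/N\big).$$

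Normalizing a nearest point of $\mathcal C$ shows that $\operatorname{dist}(x,\Theta)\le2\operatorname{dist}(x,\mathcal C)+|\langle\mathbf 1,x\rangle-1|$. The last term has expectation at most $N^{-1/2}$. Since $\|\widehat y-x\|_1=\sum_{i\in V}|\widehat y_i-p_i|$, Theorem 1 and (12) yield
$$\mathbb E\widehat d\le C\big(L^4\Psi^{\rm tun}+N^{-1/2}\big). \tag{15}$$

*Step 5: tuning the radius.* Define
$$\widehat u(f)=\min\Big\{\langle f,\widehat p\rangle+(\beta N)^{-1/2},\ \max_{q\in\Theta}\langle f,q\rangle\Big\}.$$
By Chebyshev's inequality, $\widehat u(f)\ge\langle f,p\rangle$ with probability at least $1-\beta$. The maximum of $\langle f,q\rangle$ over $\widehat{\mathcal A}(\rho)$ is continuous and nondecreasing in $\rho$, and it eventually equals the maximum over $\Theta$. Take the least $\rho\ge0$ at which it is at least $\widehat u(f)$.

The resulting scheme is reliable, and all its sets contain $\widehat{\mathcal A}(0)$. Its certificate is the larger of $\widehat u(f)$ and $\max_{q\in\widehat{\mathcal A}(0)}\langle f,q\rangle$. The first has excess at most $CN^{-1/2}$, and the second is controlled by (5), (12) and (15). ∎

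**Remarks.** The proof of (11) uses only the inequality $\widehat J(f)\ge\langle f,\widehat q\rangle$ with $\widehat q\in\Theta$. It therefore also applies to the plug-in of any order-restricted estimator, and to certificates with a nonnegative additive margin. The proof of (6), in contrast, needs (1) to hold with no such margin.

## 4 Illustrative examples

### 4.1 Standard order cones

The simple order is $p_1\ge\dots\ge p_m$. The umbrella order increases up to a known mode and decreases afterwards. The tree order is $p_i\ge p_m$ for all $i$. The grid order on $\{1,\dots,\ell\}^d$, with $m=\ell^d$, requires $p$ to be nonincreasing in every coordinate.

**Corollary 2.** *Up to constants and powers of $L$, which may depend on $d$ for the grid, the least excesses are as follows.*

| Order | $\Gamma^{\rm fix}$ | $\Gamma^{\rm tun}$ |
|---|---|---|
| No comparisons | $N^{-1/2}$ | $N^{-1/2}$ |
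| Tree | $\min\{1,\sqrt{m/N}\}$ | $N^{-1/2}$ |
| $m/2$ disjoint comparisons | $\min\{1,\sqrt{m/N}\}$ | $\min\{1,\sqrt{m/N}\}$ |
| Simple or umbrella | $\min\{N^{-1/3},\sqrt{m/N}\}$ | $\min\{N^{-1/3},\sqrt{m/N}\}$ |
| Grid | $\min\{N^{-1/(d+2)},\sqrt{m/N}\}$ | $\min\{N^{-1/(d+2)},\sqrt{m/N}\}$ |

*Proof.* If $S\ne\emptyset$, then $s\ge\sqrt{N/|U|}$. The ratio (2) is therefore always at most $\min\{1,|S|/\sqrt{N|U|}\}\le\min\{1,\sqrt{m/N}\}$. With no comparisons, $\Psi^{\rm fix}=0$. In the tree order a matching covers at most two cells, so $\Psi^{\rm tun}\le2N^{-1/2}$. The remaining lower bounds in the second and third rows follow from Lemma 2(b), with $U=\mathcal I$ and $A$ the set of maximal cells.

For the grid, let $k=\min\{\ell,\lceil N^{1/(d+2)}\rceil\}$. Cut every axis into $k$ nearly equal intervals, and assign each resulting box to a step according to the sum of its indices. The plateaus are the boxes, which have at most $2^dm/k^d$ cells. All cells are unresolved if $s=\lceil\max\{dk,\sqrt{2^dN/k^d}\}\rceil$, and a matching covers at least two thirds of them. This gives the lower bound. The case $d=1$ is the simple order. It also applies to the longer arm of an umbrella, which is an upper set.

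In the simple and umbrella orders a step has at most two plateaus. Hence (2) is at most $\min\{1/s,2s^2/N\}\le(2/N)^{1/3}$.

For the upper bound on the grid we use Birgé's partition [9], in the discrete form of [11]. For $0<\eta\le1$, it divides $\{1,\dots,\ell\}$ into $O(\eta^{-1}\log\ell)$ intervals such that averaging over them changes any nonincreasing probability vector by $O(\eta)$ in $\ell_1$. Averaging along one coordinate preserves monotonicity in all coordinates. The histogram on the product partition thus has expected $\ell_1$ error at most $Cd\eta+\sqrt{(CL/\eta)^d/N}$. Take $\eta=N^{-1/(d+2)}$, and use a confidence ball around this histogram as in the proof of Corollary 1. ∎

**Remarks.** The price is not monotone in the amount of information. For even $m\ge N$, passing from no comparisons to disjoint comparisons and then to a full ranking changes the least excess from $N^{-1/2}$ to $1$ and then to $N^{-1/3}$, up to logarithms.

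The effect also occurs for Lipschitz losses. Place the cells at the points of $\{1/\ell,\dots,1\}^d$, with $N\ge2$ and $\ell=\lceil N^{1/(d+2)}\rceil$. Every loss becomes $1$-Lipschitz after division by $2\ell$. Applying Corollary 2 to the scheme $f\mapsto\widehat{\mathcal A}_{f/(2\ell)}$ shows that any reliable tuned scheme overestimates some $1$-Lipschitz loss by at least $N^{-2/(d+2)}$ in expectation, up to logarithms. For $d\ge3$, this is worse than the rate $N^{-1/2}$ obtained by ignoring the order.

### 4.2 The Cournot producer

The producer considered in [15] minimizes $\mathbb E[x^2-x\xi]$ over $x\in[0,1]$. Let $\xi$ take the value $1-f_i\in[0,2]$ on cell $i$. The optimal decision and the distributionally robust decision are
$$x^*=\frac{1-\langle f,p\rangle}2,\qquad \widehat x=\frac{1-\widehat J(f)}2.$$
The true expected cost of $\widehat x$ exceeds the optimum by $(\widehat J(f)-\langle f,p\rangle)^2/4$. By Jensen's inequality, every reliable tuned scheme has expected regret at least $(\Gamma^{\rm tun})^2/4$ in the worst case over $f$ and $p$. The sample average approximation has expected regret at most $1/(4N)$.

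Suppose that the ranking of $m\ge N^{1/3}$ scenarios is known and imposed on the ambiguity set. The worst-case regret is then at least $N^{-2/3}$, up to logarithms, however the radius is calibrated. Thus the constraints can harm the decision as well as its certificate.

## 5 Conclusions

We have characterized, for every partial order and up to logarithmic factors, the least worst-case excess of fixed and tuned ambiguity sets inside the order cone. The answers are two versions of one count of statistically unresolved cells. Both are achieved by a total variation ball with a suitably smoothed center, intersected with the cone.

The results separate two uses of order information. When a guarantee is needed for all losses at once, the order can be very valuable: a ranking caps the confidence radius at about $N^{-1/3}$, with only a logarithmic dependence on the number of cells. When a guarantee is needed for one bounded loss at a time, confining the ambiguity set to the cone never improves the worst-case rate $N^{-1/2}$ and can destroy it.

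These are worst-case statements, so they do not conflict with the gains observed in [15] for particular losses on four cells. They concern losses that are constant on the cells and cones given by comparisons $p_i\le p_j$. The star-shaped and ratio cones of [15] are not covered, and we have not determined the exact logarithmic factors.
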